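# Uniform Validity without Loss of Local Power in Specification Tests for Many Conditional Moment Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marcoux, Russell and Wan give a specification test for conditional moment inequalities that controls size uniformly without identification or smoothness conditions, but has no power against $n^{-1/2}$-local alternatives. Bootstrap tests that reproduce the null distribution of the MinMax statistic have such power, but their uniform validity rests on a uniform identification rate. This paper constructs a test with the advantages of both. Under entropy and moment conditions alone, it controls size uniformly and detects every violation of larger order than $n^{-1/2}$. At every null distribution where the population MinMax value has a convex directional derivative, it is asymptotically equivalent, up to the usual infinitesimal constant, to the infeasible test that compares the full-sample MinMax statistic with its true limiting quantile. At smooth boundary points it attains the local power envelope, up to the same constant. The bootstrap is run at a single parameter value.

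Keywords: Duality, Local Power, Moment Inequality, Partial Identification, Specification Testing

## 1 Introduction

A moment inequality model is refuted when every parameter value violates some inequality. The natural evidence is the MinMax statistic, which minimizes the largest sample violation over the parameter space. Its null distribution depends on how the population moments behave near the identified set, and this cannot be estimated uniformly well. Existing tests either restrict that behavior or give up power.

Marcoux, Russell, and Wan (2023, henceforth MRW) take the second route. Their Theorem 3.1 shows that a split-sample multiple test (SSMT) controls size with no polynomial minorant and no differentiability, while reusing one minimizer in all bootstrap draws. The test evaluates its statistics on subsamples of size $q_n=o(n)$. By their Theorem 3.3, its asymptotic power against $n^{-1/2}$-local alternatives is at most its level.

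This paper shows that the loss of power is avoidable. I construct an *anchored MinMax* (AM) test with three properties under MRW's conditions on the model.

1. It controls size uniformly over the whole null. MRW's restriction to a compact set of covariance kernels and weights is not needed (Theorem 3.1).
2. It is uniformly consistent against violations of larger order than $n^{-1/2}$ (Theorem 3.2).
3. At every *regular* null distribution, and under all contiguous alternatives, it agrees asymptotically with the full-sample MinMax test that uses the true limiting quantile (Theorem 3.3). Regular means that the population MinMax value has a convex directional derivative.

The main result is that the third property can be had together with the first two. Validity at weakly identified or nonsmooth distributions need not cost any local power at regular ones.

The test uses a small pilot sample to choose a set of combinations of the moments at one parameter value, called the anchor. Only the anchor is bootstrapped. Any other combination, at any parameter value, may count as evidence against the model after paying a penalty for its distance from the anchor. The penalty makes the test valid for every anchor. A duality argument shows that at a regular distribution a well-chosen anchor makes the penalty negligible.

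There are three limitations. Exactness holds up to an arbitrarily small fixed constant $\eta$, which MRW also use. It is claimed only at regular distributions, and Example 2 shows that it can be impossible elsewhere. Finally, the anchor that works at all regular distributions is expensive to construct. A cheap anchor, with which the whole test needs two minimizations over the parameter space, has the same size and rate guarantees. It is exact under additional conditions on the single distribution in question (Proposition 3.1).

### 1.1 Previous Literature

By-product tests reject when a confidence set such as that of Andrews and Shi (2013, 2017) is empty. They need no minorant and have power at the $n^{-1/2}$ scale. However, they require a critical value at every parameter value, and they are conservative even in simple linear models.

Bugni, Canay, and Shi (2015, 2017) and Andrews and Kwon (2024) calibrate the minimized statistic directly, using uniform minorant and smoothness conditions. The strongest result of this kind that I know is in Loh (2026). He proves that a bootstrap which re-optimizes in each draw is pointwise exact for general minimax statistics, and uniformly valid under a uniform minorant. He also shows that without a uniform identification rate the two properties can conflict. The results below show that, up to $\eta$, there is no conflict at regular distributions.

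For linear systems with estimated coefficients, Bai et al. (2026) obtain uniform validity by choosing a separating direction on one part of the sample. Budanova and Mbakop (2026) obtain it, for bounded parameters, by solving a nonconvex program in each bootstrap draw. They ask for procedures that are more tractable and less conservative.

Several ingredients of the AM test come from earlier work.

- Ji, Lei, and Spector (2023) estimate a dual variable on separate data, so that weak duality gives validity and strong duality gives sharpness. Chaudhuri and Zivot (2011) combine validity under weak identification with efficiency under strong identification in GMM.
- Critical values based on linearized or dual programs appear in Kaido, Molinari, and Stoye (2019), Andrews, Roth, and Pakes (2023), Bei (2024), and Budanova and Mbakop (2026).
- Arlot, Blanchard, and Roquain (2010) add a concentration remainder to a resampled quantile. The penalty below is a local complexity in the sense of Koltchinskii (2006). Reserving a small part of the level for such a correction follows Romano, Shaikh, and Wolf (2014).
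- The limit law of the MinMax statistic is an instance of the directional delta method (Shapiro, 1991). Fang and Santos (2019) link convex derivatives to local size control.

### 1.2 Roadmap

Section 2 describes the environment and the test. Section 3 states the results and compares them with earlier ones. Section 4 concludes. Appendix A contains the main proofs, and Appendix B the empirical process lemmas.

## 2 Overview and Examples

Let $W_1,\dots,W_n$ be drawn from $P\in\mathcal P$, and let $X_i$ be a subvector of $W_i$. The model asserts that some $\theta\in\Theta\subset\mathbb R^d$ satisfies
$$E_P[m(W_i,\theta,\tau)\mid X_i]\le0\ \text{ a.s., for all }\tau\in\mathcal T.\tag{2.1}$$
The sets $\Theta$ and $\mathcal T$ are arbitrary. Given a class $\mathcal G$ of nonnegative instruments, write $t=(\tau,g)$ and $m(w,\theta,t)=m(w,\theta,\tau)g(x)$. Let $\varsigma_P(\theta,t)$ be positive weights with positive estimators $\hat\varsigma_n(\theta,t)$, and put $f_{\theta,t}=m(\cdot,\theta,t)/\varsigma_P(\theta,t)$.

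Write $Pf$ for the mean of $f$, $\mathbb P_nf$ for its sample mean, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Define
$$\Delta_P(\theta)=\sup_t[Pf_{\theta,t}]_+,\qquad T_n(\theta)=\sup_t\left[\frac{\sqrt n\,\mathbb P_nm(\cdot,\theta,t)}{\hat\varsigma_n(\theta,t)}\right]_+.$$
The population MinMax value is $\Delta(P)=\inf_\theta\Delta_P(\theta)$, and the MinMax statistic is $T_n=\inf_\theta T_n(\theta)$. The null hypothesis is
$$\mathcal P_0=\{P\in\mathcal P:\Delta(P)=0\},$$
which contains every $P\in\mathcal P$ for which the model holds.

One cannot recover local power simply by enlarging the subsamples in the SSMT.

**Example 1.** *Let $\Theta=\{0,1\}$ and $\mathcal T=\{1,\dots,K\}$, with unit weights and a constant instrument. Set $m(W,0,k)=V_k$ and $m(W,1,k)=Y$, where $V_k\sim N(0,1)$ and $Y\sim N(M/\sqrt n,1)$ are independent. The model holds at $\theta=0$. Yet if $K$ is large relative to $M$, the sample minimizer is $\theta=1$ with probability near one. With a fixed number $r$ of subsamples of size $n/r$, each sub-statistic at $\theta=1$ is $N(M/\sqrt r,1)$, and its bootstrap quantile tends to a standard normal quantile. Taking $M$ and then $K$ large pushes the null rejection probability toward one.*

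The difficulty is that the noise at the minimizer need not resemble the noise at the true parameter. To relate the two, I work with combinations of moments. Let $\Lambda$ be the set of finitely supported $\lambda=(\lambda_t)$ with $\lambda_t\ge0$ and $\sum_t\lambda_t\le1$, and set
$$f_{\theta,\lambda}=\sum_t\lambda_tf_{\theta,t},\qquad C_\theta=\{f_{\theta,\lambda}:\lambda\in\Lambda\}.$$
Then $\Delta_P(\theta)=\sup_{f\in C_\theta}Pf$. If $\theta_0$ satisfies (2.1), then for every $f\in C_{\theta_0}$ and every function $\psi$,
$$\sqrt n\,\mathbb P_nf\le\mathbb G_n\psi+\mathbb G_n(f-\psi).\tag{2.2}$$
The first term can be bootstrapped, with $\psi$ ranging over the anchor, without knowing $\theta_0$. The supremum of the second term over nearby pairs $(f,\psi)$ is concentrated around its mean, so a single bootstrap draw estimates it.

Let $\mathbb G_n^\sharp f=n^{-1/2}\sum_i\xi_i(f(W_i)-\mathbb P_nf)$, where the $\xi_i$ are independent standard normal multipliers. The AM test is as follows.

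**Step 1.** Use the first $q=q_n$ observations as a pilot, and let $\|f\|_q$ be the pilot standard deviation of $f$. Define $\hat f_{\theta,\lambda}$ and $\hat C_\theta$ as above with $\hat\varsigma_q$ in place of $\varsigma_P$. Find $\tilde\theta$ with $T_q(\tilde\theta)\le T_q+1$. Using only the pilot, choose a nonempty *anchor* $\hat S\subset\hat C_{\tilde\theta}$.

**Step 2.** Let $\hat c_n$ be the $1-\alpha+\eta$ quantile of $\sup_{\psi\in\hat S}\mathbb G_n^\sharp\psi$ given the data.

**Step 3.** Take one further multiplier draw $\mathbb G_n^\circ$. For $j\in\mathbb Z$ and a linear functional $z$, put
$$A_j(\theta)=\{(f,\psi)\in\hat C_\theta\times\hat S:\|f-\psi\|_q\le2^j\},\qquad B_j(\theta,z)=\sup_{(f,\psi)\in A_j(\theta)}[z(f-\psi)]_+.$$
With $\eta_j=2^{-|j|}\eta/3$ and $\pi_j=2^{j+1}\sqrt{\log(1/\eta_j)}$, define
$$U_n(\theta)=\max_{|j|\le J_n}\Big\{\sup_{(f,\psi)\in A_j(\theta)}\sqrt n\,\mathbb P_nf-B_j(\theta,\mathbb G_n^\circ)-\pi_j\Big\}.\tag{2.3}$$
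If $A_j(\theta)$ is empty, the supremum in (2.3) is $-\infty$ and $B_j=0$.

**Step 4.** Compute $U_n=\inf_\theta U_n(\theta)$. The test is $\phi_n=1\{U_n>\hat c_n+\eta\}$.

Steps 2 to 4 use all $n$ observations. I consider two anchors, both with $b=q^{-1/4}$.

The *local anchor* keeps the combinations that a small move of the parameter cannot make negative. With $e_1,\dots,e_d$ the coordinate vectors,
$$\hat S^{\rm loc}=\Big\{\hat f_{\tilde\theta,\lambda}:\lambda\in\Lambda,\ \ \mathbb P_q\hat f_{\theta',\lambda}\ge-\frac b{\log q}\ \text{ for all }\theta'\in\Theta\cap\{\tilde\theta,\tilde\theta\pm be_1,\dots,\tilde\theta\pm be_d\}\Big\}.\tag{2.4}$$

The *global anchor* uses no structure on $\Theta$. Let
$$\hat\rho(\psi)=\sup_\theta\inf_{f\in\hat C_\theta}\{\|f-\psi\|_q-\mathbb P_qf/b\}.$$
The anchor consists of the approximate minimizers of $\hat\rho$ in the sense of Ekeland (1974):
$$\hat S^{\rm glob}=\Big\{\psi\in\hat C_{\tilde\theta}:\hat\rho(\psi)\le\hat\rho(\psi')+\tfrac12\|\psi-\psi'\|_q+\tfrac1q\ \text{ for all }\psi'\in\hat C_{\tilde\theta}\Big\}.\tag{2.5}$$

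## 3 Methodology

### 3.1 Main Assumptions

The first two assumptions are MRW's Assumptions 3.1 and 3.2. They require Dudley's entropy condition uniformly in $P$, which I take to mean that the entropy integral converges uniformly. Throughout, $\Pr_P$ covers both the sample and the multipliers.

**Assumption 3.1.** *The observations are i.i.d. The classes $\mathcal M_P=\{f_{\theta,t}:\theta\in\Theta,\ t\in\mathcal T\times\mathcal G\}$ are pointwise measurable. They have a common envelope $F$ with $\sup_{P\in\mathcal P}PF^{2+\delta}<\infty$ for some $\delta>0$. With $Q$ ranging over finitely supported distributions,*
$$I(u):=\sup_{P\in\mathcal P}\int_0^u\sup_Q\sqrt{1+\log N(\epsilon\|F\|_{L_2(Q)},\mathcal M_P,L_2(Q))}\,d\epsilon\to0\quad\text{as }u\downarrow0.$$

**Assumption 3.2.** *$\sup_{\theta,t}|\varsigma_P(\theta,t)/\hat\varsigma_n(\theta,t)-1|\to0$ in probability, uniformly in $P\in\mathcal P$.*

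The third assumption concerns only the researcher's choices.

**Assumption 3.3.** *$0<\eta<\alpha<1/2$, $q_n\to\infty$, $q_n/n\to0$, and $J_n\to\infty$.*

### 3.2 The Testing Procedure and Size Control

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold. For every rule that chooses $\tilde\theta$ and $\hat S$ from the pilot,*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_0}\Pr\nolimits_P(\phi_n=1)\le\alpha.\tag{3.1}$$

The point $\tilde\theta$ need not be a minimizer here, and the anchor need not converge.

### 3.3 Power Results

**Theorem 3.2.** *Under the conditions of Theorem 3.1,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\inf_{P\in\mathcal P:\ \sqrt n\Delta(P)\ge M}\Pr\nolimits_P(\phi_n=1)=1.$$

MRW's Theorem 3.2 has $\sqrt{q_n}$ where this result has $\sqrt n$.

**Remark 3.1.** Theorems 3.1 and 3.2 hold, with the same proofs, if the test uses nonrandom subsets $\mathcal G_n\subset\mathcal G$ and $\Delta$ is computed with $\mathcal G_n$. The remaining results are for a fixed class $\mathcal G$.

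Now fix $P\in\mathcal P_0$. Let $\mathbb H_P$ be $L_2(P)$ modulo constants, with the covariance $\langle\cdot,\cdot\rangle_P$ as inner product and the standard deviation $\|\cdot\|_P$ as norm. For $h\in\mathbb H_P$ and $\epsilon>0$, put
$$D_\epsilon(h)=\inf_\theta\sup_{f\in C_\theta}\{Pf/\epsilon+\langle f,h\rangle_P\}.$$
If $h$ is bounded with mean zero, $\epsilon D_\epsilon(h)$ is the MinMax value of the distribution $(1+\epsilon h)\,dP$, with the weights held fixed.

**Definition 3.1.** *A distribution $P\in\mathcal P_0$ is regular if $\dot\Delta_P(h)=\lim_{\epsilon\downarrow0}D_\epsilon(h)$ exists for all $h\in\mathbb H_P$ and is convex in $h$.*

No rate of convergence or uniformity in $P$ is required. The next lemma gives the dual form of regularity.

**Lemma 3.1.** *Suppose Assumption 3.1 holds and $P$ is regular. There is a unique compact convex set $S_P\subset\mathbb H_P$ with $\dot\Delta_P(h)=\max_{\psi\in S_P}\langle\psi,h\rangle_P$, and $0\in S_P$. Moreover, as $\epsilon\downarrow0$:*

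*(i) $D_\epsilon\to\dot\Delta_P$ uniformly on bounded sets;*

*(ii) uniformly in $\psi\in\mathbb H_P$,*
$$\rho_\epsilon(\psi):=\sup_\theta\inf_{f\in C_\theta}\{\|f-\psi\|_P-Pf/\epsilon\}\to\operatorname{dist}(\psi,S_P).$$

Part (ii) explains why one anchor can serve the whole parameter space. Given $\psi\in S_P$, *every* $\theta$ has a combination of moments whose mean is large enough to pay for its distance from $\psi$.

Let $Z$ be the centered Gaussian process with covariance $\langle\cdot,\cdot\rangle_P$, and let $c_P(p)$ be the $p$ quantile of $\max_{\psi\in S_P}Z\psi$. The infeasible benchmark is
$$\phi_n^*=1\{T_n>c_P(1-\alpha+\eta)+\eta\}.$$
Call an anchor *consistent at $P$* if its Hausdorff distance from $S_P$ in $\mathbb H_P$ tends to zero in probability under $P$.

**Theorem 3.3.** *Suppose Assumptions 3.1–3.3 hold and $P$ is regular.*

*(i) The global anchor is consistent at $P$.*

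*(ii) For any anchor consistent at $P$, under $P$,*
$$U_n-T_n\overset p\to0,\qquad T_n\rightsquigarrow\max_{\psi\in S_P}Z\psi,\qquad\hat c_n\overset p\to c_P(1-\alpha+\eta).$$
*The probability that $\phi_n\ne\phi_n^*$ tends to zero under $P$ and under every sequence contiguous to $P$. If $S_P\ne\{0\}$, then*
$$\lim_{\eta\downarrow0}\lim_{n\to\infty}\Pr\nolimits_P(\phi_n=1)=\alpha.$$

At a smooth boundary point, the benchmark is optimal among all tests. Let $\Phi$ be the standard normal distribution function and $z_p=\Phi^{-1}(p)$.

**Corollary 3.1.** *In Theorem 3.3(ii), suppose $S_P=\{s\psi:0\le s\le1\}$ with $\psi\ne0$. Let $h$ be bounded with mean zero and $\langle\psi,h\rangle_P>0$. The power of $\phi_n$ against $(1+h/\sqrt n)\,dP$ converges to*
$$\Phi\left(\frac{\langle\psi,h\rangle_P-\eta}{\|\psi\|_P}-z_{1-\alpha+\eta}\right).\tag{3.2}$$
*Suppose also that $(1+\epsilon h')\,dP\in\mathcal P_0$ for small $\epsilon>0$ whenever $h'$ is bounded with mean zero and $\langle\psi,h'\rangle_P<0$. Then no test satisfying (3.1) has limiting power above the value of (3.2) at $\eta=0$.*

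### 3.4 Discussion of the Assumptions

#### 3.4.1 Sufficient Conditions for Regularity

The following conditions concern one fixed $P$ and play no role in size control. Write $\mu(\theta,t)=Pf_{\theta,t}$.

**Assumption 3.4.**

*(i) $\Theta$ is a product of compact intervals. There is $\theta^*$ with $\Delta_P(\theta^*)=0$ such that $\sup_t\|f_{\theta,t}-f_{\theta^*,t}\|_P\to0$ whenever $\Delta_P(\theta)\to0$.*

*(ii) Each $\mu(\cdot,t)$ is differentiable. For some $L<\infty$ and $\gamma\in(0,1]$, $|\nabla\mu(\theta,t)|\le L$ and $|\nabla\mu(\theta,t)-\nabla\mu(\theta',t)|\le L|\theta-\theta'|^\gamma$ for all $\theta,\theta',t$.*

*(iii) Either (a) $\Delta_P(\theta)\ge c|\theta-\theta^*|$ on $\Theta$ for some $c>0$, or (b) each $\mu(\cdot,t)$ is continuous and convex.*

*(iv) The supremum in Assumption 3.2 is $o_p(1/\log n)$ under $P$.*

Given the shape of $\Theta$, condition (i) holds if $\theta^*$ is a well-separated solution and the moments are $L_2$-continuous there, uniformly in $t$. It also holds if the identified set is nonempty and $\theta$ enters only through nonrandom additive terms. Condition (iv) holds for constant weights and, by the proof of Lemma B.1(i), for standard deviations. Infinitely many moments may bind, and Lagrange multipliers need not be unique.

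**Proposition 3.1.** *Under Assumptions 3.1–3.4, $P$ is regular and the local anchor is consistent at $P$. In case (iii)(b), regularity does not require (ii) or (iv).*

Regularity is also typical without any smoothness. Take unit weights and let $v(P)=\inf_\theta\sup_tPm(\cdot,\theta,t)$. The hypothesis $v(P)\le v_0$ is the null hypothesis for the moments $m(\cdot,\theta,t)-v_0$.

**Proposition 3.2.** *Suppose Assumption 3.1 holds with unit weights, and let $P\in\mathcal P$. Let $h_1,h_2,\dots$ have mean zero, dense span in $\mathbb H_P$, and $\sum_i\sup|h_i|\le1/2$. Put $dP_\beta=(1+\sum_i\beta_ih_i)\,dP$. For almost every $\beta\in[-1,1]^{\mathbb N}$ under the uniform product measure, $P_\beta$ is regular for the moments $m(\cdot,\theta,t)-v(P_\beta)$.*

#### 3.4.2 Regularity Cannot Be Dropped

**Example 2.** *Let $\Theta=\{1,2\}$ and $m(W,\theta)=W^{(\theta)}$, the $\theta$th coordinate of $W\sim N(\mu,I_2)$. Then $\Delta=[\min(\mu_1,\mu_2)]_+$, so $\mu=0$ is not regular. Suppose a test agrees asymptotically with $1\{T_n>c\}$ at $\mu=0$, for some $c>0$. By contiguity, its limiting rejection probability along the null sequence $\mu=(0,M/\sqrt n)$ is $\Phi(-c)\Phi(M-c)$. Letting $M\to\infty$, (3.1) forces $\Phi(-c)\le\alpha$. The limiting rejection probability at $\mu=0$ is then at most $\alpha^2$.*

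### 3.5 Power Comparisons with Previous Methods

Where Loh's (2026) bootstrap is pointwise exact, its critical value estimates the limiting quantile of $T_n$. At regular distributions the AM test therefore has the same local power, up to $\eta$, and its uniform validity needs no minorant. At non-regular distributions a re-optimization bootstrap can be more powerful. Example 2 shows that this extra power can be incompatible with (3.1).

For a numerical comparison, take MRW's third simulation design. The moments are $X_1-\theta_1$, $\theta_1-X_2$ and $X_3-\theta_2$, with $\Theta=[-1,1]^2$ and $X\sim N((0,-\zeta/\sqrt n,0),I_3)$. Assumption 3.4 holds at $\zeta=0$, and $S_P$ is the segment from $0$ to $(X_1-X_2)/2$. The limiting powers, as $\eta\downarrow0$, are as follows.

| Test | Limiting power | $\zeta=3$, $\alpha=0.05$ |
|---|---|---|
| SSMT | at most $\alpha$ | at most 0.05 |
| By-product test (max statistic, moment selection) | at most $\Phi(\zeta/\sqrt2-\sqrt2\,z_{\sqrt{1-\alpha}})$ | at most 0.26 |
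| AM test, either anchor | $\Phi(\zeta/\sqrt2-z_{1-\alpha})$ | 0.68 |
| Neyman–Pearson bound | $\Phi(\zeta/\sqrt2-z_{1-\alpha})$ | 0.68 |

The second row holds because the by-product critical value treats the first two moments as binding at the minimizer.

### 3.6 Computational Details

With the local anchor, the test minimizes over $\Theta$ twice, once on the pilot and once on the full sample. Size control requires only the second minimization to be global, and it tolerates an $o(1)$ error there.

With finitely many moments, each bootstrap draw is a linear program with at most $2d+1$ constraints beyond those defining $\Lambda$. Evaluating $U_n(\theta)$ takes $2(2J_n+1)$ second-order cone programs, where $J_n$ may grow arbitrarily slowly. With a continuum of moments these programs are convex but infinite-dimensional. Each evaluation thus costs more than one of $T_n(\theta)$. The global anchor also requires optimization over $\Theta$ to evaluate $\hat\rho$, and its main purpose is to show what is attainable in general.

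## 4 Conclusion

Under the conditions MRW use for size control, a specification test can be uniformly valid, detect violations at the $n^{-1/2}$ rate, and match the exactly calibrated MinMax test at every regular distribution, up to $\eta$. All guarantees here are asymptotic, and I have not studied finite-sample performance. The best attainable local power at non-regular distributions remains open.

## A Proofs of the Main Results

### A.1 Preliminaries

Like MRW, I suppress measurability qualifications. VW refers to van der Vaart and Wellner (1996). Enlarging the envelope if necessary, assume $F\ge1$, and put $R=\sup_P(PF^2)^{1/2}$.

Let $\mathcal K_P$ be the convex hull of $\mathcal M_P\cup(-\mathcal M_P)$. For a linear functional $z$ on its span, put
$$|z|_P=\sup_{f\in\mathcal M_P}|zf|=\sup_{f\in\mathcal K_P}|zf|.$$
Lipschitz constants of functions of $z$ refer to this norm. Let $\mathcal L_P(a,M)$ be the set of $z$ such that $|z-\langle\cdot,h\rangle_P|_P\le a$ for some $h$ with $\|h\|_P\le M$.

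By Assumption 3.2 and Lemma B.1(i), there are constants $a_n\to0$, with $a_n\le1/2$, such that the pilot event
$$\mathcal E_n=\Big\{\sup_{\theta,t}|\varsigma_P/\hat\varsigma_q-1|\le a_n,\quad\sup_{f\in4\mathcal K_P}\big|\|f\|_q-\|f\|_P\big|\le a_n\Big\}$$
has probability tending to one uniformly in $P$. All arguments below take place on $\mathcal E_n$. There, rescaling the $\lambda_t$ shows that
$$(1-a_n)C_\theta\subset\hat C_\theta\subset(1+a_n)C_\theta\subset2\mathcal K_P.\tag{A.1}$$
So each $B_j(\theta,\cdot)$ is 4-Lipschitz, and
$$B_j(\theta,z)\le4a+M(2^j+a_n)\quad\text{for all }\theta,\ j\text{ and }z\in\mathcal L_P(a,M).\tag{A.2}$$
Fix $j_0$ with $2^{j_0}\ge4R+1$. Then $A_{j_0}(\theta)=\hat C_\theta\times\hat S$ for every $\theta$.

Take $Z$ independent of the data, and let $c^*(p)$ be the $p$ quantile of $\sup_{\hat S}Z$ given the pilot. The map $z\mapsto\sup_{\hat S}z$ is 2-Lipschitz. By Lemma B.1(iii), the Lévy distance between the conditional laws of $\sup_{\hat S}\mathbb G_n^\sharp$ and $\sup_{\hat S}Z$ tends to zero in probability. Hence, for $p=1-\alpha+\eta$ and each small $a>0$,
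$$c^*(p-a)-a\le\hat c_n\le c^*(p+a)+a\tag{A.3}$$
with probability tending to one, uniformly in $P$.

I use three classical facts.

**(F1)** (Fan, 1953.) Let $\mathsf X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathsf Y$ be convex. If a real function $\varphi(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_y\varphi=\sup_y\min_x\varphi$.

**(F2)** (Boucheron, Lugosi, and Massart, 2013, Theorems 5.5 and 5.8.) Let $B$ be the supremum of a bounded, separable, centered Gaussian process with variances at most $\sigma^2$. Then $Ee^{s(B-EB)}\le e^{s^2\sigma^2/2}$ for all real $s$. For an independent copy $B'$ and $x>0$, it follows that $\Pr(B-B'>x)\le e^{-x^2/(4\sigma^2)}$.

**(F3)** (Bogachev, 1998.) A centered Gaussian measure on a separable Banach space is log-concave, and its support is a closed linear subspace.

By (F3), the distribution function of $\max_{S_P}Z$ is positive and log-concave on $(0,\infty)$, hence continuous there. The support of this law is an interval, so $c_P$ is continuous on $(0,1)$.

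### A.2 Proofs

**Proof of Theorem 3.1.** For $P\in\mathcal P_0$, choose a nonrandom $\theta_0$ with $\Delta_P(\theta_0)\le1/n$, and write $B_j(z)=B_j(\theta_0,z)$. By (A.1), $\sqrt nPf\le2/\sqrt n$ on $\hat C_{\theta_0}$. The decomposition in (2.2) gives
$$U_n\le U_n(\theta_0)\le\sup_{\hat S}\mathbb G_n+\sup_{j\in\mathbb Z}\{B_j(\mathbb G_n)-B_j(\mathbb G_n^\circ)-\pi_j\}+\frac2{\sqrt n}.$$
For large $n$, rejection therefore implies one of the events
$$E_1=\Big\{\sup_{\hat S}\mathbb G_n>\hat c_n+\frac\eta3\Big\},\qquad E_2=\Big\{\sup_j\{B_j(\mathbb G_n)-B_j(\mathbb G_n^\circ)-\pi_j\}>\frac\eta3\Big\}.$$
Fix a small $a\in(0,\eta/20)$. All $o(1)$ terms below are uniform in $P$.

*Step 1.* By (A.3) and Lemma B.2,
$$\Pr\nolimits_P(E_1)\le\Pr\nolimits_P\Big(\sup_{\hat S}Z>c^*(p-a)\Big)+o(1)\le\alpha-\eta+a+o(1).$$

*Step 2.* Take $M$ from Lemma B.1(iv), and choose $j_1$ with $M2^{j_1}\le a$. With probability at least $1-a-o(1)$, (A.2) gives $B_j(\mathbb G_n)\le6a<\eta/3$ for all $j<j_1$. These indices then cannot cause $E_2$.

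For the other indices, apply Lemma B.2 to the Lipschitz function
$$(z,z^\circ)\mapsto\sup_{j\ge j_1}\{B_j(z)-B_j(z^\circ)-\pi_j\}.$$
Given the pilot, $B_j(Z)$ is the supremum of a centered Gaussian process with standard deviations at most $2^j+a_n$. The union bound and (F2) yield
$$\Pr\nolimits_P(E_2)\le a+\sum_{j\ge j_1}\exp\Big(-\frac{\pi_j^2}{4(2^j+a_n)^2}\Big)+o(1)=a+\sum_{j\ge j_1}\eta_j^{(1+2^{-j}a_n)^{-2}}+o(1).$$
For large $n$ each summand is at most $\eta_j^{1/2}$. By dominated convergence, the sum tends to $\sum_{j\ge j_1}\eta_j\le\eta$.

The two steps bound the left side of (3.1) by $\alpha+2a$. Let $a\downarrow0$. ∎

**Proof of Theorem 3.2.** Once $J_n\ge j_0$, use the term $j=j_0$ in (2.3). By (A.1),
$$U_n\ge\tfrac12\big(\sqrt n\Delta(P)-|\mathbb G_n|_P\big)-4|\mathbb G_n^\circ|_P-\pi_{j_0}.$$
By Markov's inequality,
$$\hat c_n\le\frac2{\alpha-\eta}E\big[|\mathbb G_n^\sharp|_P\mid W_1,\dots,W_n\big].$$
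By Lemma B.1(i), every random term on the two right-hand sides is bounded in probability, uniformly in $P$. The result follows. ∎

**Proof of Lemma 3.1.** Put $|h|_*=\sup_{f\in\mathcal K_P}\langle f,h\rangle_P$. This seminorm is the support function of the closure $\overline{\mathcal K}_P$, which is compact by Lemma B.1(ii). We have
$$D_\epsilon\ge0,\qquad D_\epsilon(0)=0,\qquad|D_\epsilon(h)-D_\epsilon(h')|\le|h-h'|_*,$$
and $D_\epsilon(sh)=sD_{s\epsilon}(h)$ for $s>0$. Thus $\dot\Delta_P$ is continuous and sublinear, with $0\le\dot\Delta_P\le|\cdot|_*$. It is therefore the support function of a unique closed convex set $S_P$, and $0\in S_P\subset\overline{\mathcal K}_P$.

Since $\overline{\mathcal K}_P$ is compact, bounded subsets of $\mathbb H_P$ are totally bounded for $|\cdot|_*$. The $D_\epsilon$ are 1-Lipschitz for this seminorm, so pointwise convergence implies (i).

For (ii), write $\|f-\psi\|_P=\max_{\|h\|_P\le1}\langle\psi-f,h\rangle_P$. For each $\theta$, apply (F1) on the weakly compact unit ball to exchange this maximum with the infimum over $f\in C_\theta$. Taking the supremum over $\theta$ gives
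$$\rho_\epsilon(\psi)=\sup_{\|h\|_P\le1}\{\langle\psi,h\rangle_P-D_\epsilon(h)\}.$$
The same exchange gives
$$\operatorname{dist}(\psi,S_P)=\sup_{\|h\|_P\le1}\{\langle\psi,h\rangle_P-\dot\Delta_P(h)\}.$$
Now (ii) follows from (i). ∎

**Proof of Theorem 3.3(i).** By (A.1) and the choice of $\tilde\theta$,
$$\tfrac12\big(\sqrt q\Delta_P(\tilde\theta)-|\mathbb G_q|_P\big)\le T_q(\tilde\theta)\le2|\mathbb G_q|_P+1.$$
Hence, as in MRW's Lemma 3.1,
$$\Delta_P(\tilde\theta)=O_p(q^{-1/2}).\tag{A.4}$$

In the definition of $\hat\rho$, replace $\|\cdot\|_q$ by $\|\cdot\|_P$ and $\mathbb P_q$ by $P$. On $\hat C_{\tilde\theta}$ this changes $\hat\rho$ by at most $a_n+2q^{-1/4}|\mathbb G_q|_P$. By (A.1), the resulting function lies between the two values of $s\rho_b(\psi/s)$ at $s=1\pm a_n$. Lemma 3.1(ii) then shows that $\hat\rho-\operatorname{dist}(\cdot,S_P)=o_p(1)$ uniformly on $\hat C_{\tilde\theta}$. Also, uniformly over $\psi\in S_P$,
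$$\operatorname{dist}(\psi,\hat C_{\tilde\theta})\le\rho_b(\psi)+\Delta_P(\tilde\theta)/b+a_nR=o_p(1).$$
Let $\varepsilon_n=o_p(1)$ strictly exceed both of these errors, as well as $a_n$ and $1/q$.

Take $\psi\in\hat S^{\rm glob}$ and let $x=\operatorname{dist}(\psi,S_P)$. Choose $\psi'\in\hat C_{\tilde\theta}$ within $\varepsilon_n$ of the point of $S_P$ nearest to $\psi$. By (2.5),
$$x-\varepsilon_n\le2\varepsilon_n+\tfrac12(x+2\varepsilon_n)+\varepsilon_n,$$
so $x\le10\varepsilon_n$.

Conversely, take $\psi^*\in S_P$ and $\psi_0\in\hat C_{\tilde\theta}$ within $\varepsilon_n$ of it. Let $\psi$ minimize $\hat\rho+\frac12\|\cdot-\psi_0\|_q$ over $\hat C_{\tilde\theta}$ up to $1/q$. The triangle inequality shows that $\psi\in\hat S^{\rm glob}$. Comparison with $\psi_0$ gives
$$\tfrac12\|\psi-\psi_0\|_q\le\hat\rho(\psi_0)-\hat\rho(\psi)+1/q\le4\varepsilon_n.$$
Hence $\|\psi-\psi^*\|_P\le10\varepsilon_n$. ∎

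**Proof of Theorem 3.3(ii).** *Step 1: the limit of $T_n$.* Define the 1-Lipschitz function
$$\Psi_n(z)=\inf_\theta\sup_{f\in C_\theta}\{\sqrt nPf+zf\}.$$
By Assumption 3.2, $T_n=(1+o_p(1))\Psi_n(\mathbb G_n)$. For every $h$,
$$\Psi_n(\langle\cdot,h\rangle_P)=D_{1/\sqrt n}(h)\to\max_{\psi\in S_P}\langle\psi,h\rangle_P.$$
By Lemma B.1(ii), $Z$ is almost surely a uniform limit on $\overline{\mathcal K}_P$ of such functionals. Hence $\Psi_n(Z)\to\max_{S_P}Z$ almost surely. Lemma B.1(iii) now gives the limit law of $\Psi_n(\mathbb G_n)$, and so that of $T_n$.

*Step 2: a linear bound on the penalty.* Fix $a>0$ and take $M$ from Lemma B.1(iv). Enlarge $a_n$, keeping $a_n\to0$, so that the Hausdorff distance between $\hat S$ and $S_P$ is below $a_n$ with probability tending to one. Work on the event where this holds and $\mathbb G_n,\mathbb G_n^\circ\in\mathcal L_P(a,M)$. Its probability is at least $1-a-o(1)$. In this step and the next, $o(1)$ terms are nonrandom and do not depend on $\theta$.

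Since $\pi_j\to0$ as $j\to-\infty$, we can choose $j_1\le j_0$ with $M2^{j_1}+\pi_{j_1}\le a$. Set
$$L_0=2\max_{j_1\le j\le j_0}(M+2^{-j}\pi_j).$$
Given $(f',\psi')\in\hat C_\theta\times\hat S$, let $j$ be the least integer $j\ge j_1$ with $2^j\ge\|f'-\psi'\|_q$. Then $j\le j_0$, and either $j=j_1$ or $2^j<2\|f'-\psi'\|_q$. For large $n$, every such $j$ satisfies $|j|\le J_n$. Using it in (2.3) and applying (A.2),
$$U_n(\theta)\ge\sqrt n\,\mathbb P_nf'-L_0\|f'-\psi'\|_q-5a-o(1).\tag{A.5}$$

*Step 3: the penalty is negligible.* Let $h$ satisfy $\|h\|_P\le M$ and $|\mathbb G_n-\langle\cdot,h\rangle_P|_P\le a$. By Lemma 3.1(i),
$$\Psi_n(\mathbb G_n)\le\dot\Delta_P(h)+a+o(1).$$
Choose $\psi\in S_P$ with $\langle\psi,h\rangle_P=\dot\Delta_P(h)$. Apply Lemma 3.1(ii) with $\epsilon=(M+2L_0)/\sqrt n$. For every $\theta$, it provides $f\in C_\theta$ with
$$\sqrt nPf\ge(M+2L_0)\|f-\psi\|_P-o(1).$$
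Also $\mathbb G_nf\ge\langle\psi,h\rangle_P-M\|f-\psi\|_P-a$. Adding the two bounds,
$$\sqrt n\,\mathbb P_nf\ge\dot\Delta_P(h)+2L_0\|f-\psi\|_P-a-o(1).\tag{A.6}$$

Put $f'=(1-a_n)f$, which lies in $\hat C_\theta$ by (A.1). Take $\psi'\in\hat S$ within $a_n$ of $\psi$. Then $\|f'-\psi'\|_q\le\|f-\psi\|_P+o(1)$. Multiply (A.6) by $1-a_n\ge1/2$ and substitute into (A.5). Since $0\le\dot\Delta_P(h)\le RM$, we obtain for every $\theta$
$$U_n(\theta)\ge\dot\Delta_P(h)-6a-o(1)\ge\Psi_n(\mathbb G_n)-7a-o(1).$$
In the other direction, the penalties are nonnegative, so (A.1) gives $U_n\le(1+a_n)\Psi_n(\mathbb G_n)$. As $a$ was arbitrary, $U_n-T_n\to0$ in probability.

*Step 4: the critical value.* The process $Z$ is uniformly continuous on $2\overline{\mathcal K}_P$, and $\hat S$ is consistent. So the conditional law of $\sup_{\hat S}Z$ converges weakly, in probability, to the law of $\max_{S_P}Z$. Continuity of $c_P$ and (A.3) give $\hat c_n\to c_P(1-\alpha+\eta)$ in probability.

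The threshold in $\phi_n^*$ is positive, so it is a continuity point of the limit law of $T_n$. Hence $\Pr_P(\phi_n\ne\phi_n^*)\to0$, and the same holds under any contiguous sequence.

Finally, if $S_P$ contains some $\psi\ne0$, then $c_P(1-\alpha)\ge\|\psi\|_Pz_{1-\alpha}>0$. By continuity of $c_P$ and of the distribution function on $(0,\infty)$,
$$\Pr\Big(\max_{S_P}Z>c_P(1-\alpha+\eta)+\eta\Big)\to\alpha\quad\text{as }\eta\downarrow0.\qquad∎$$

**Proof of Corollary 3.1.** The sequence $(1+h/\sqrt n)\,dP$ is contiguous to $P$. Under it, $\sqrt n(\mathbb P_n-P)\rightsquigarrow Z+\langle\cdot,h\rangle_P$ by Le Cam's third lemma (VW, Theorem 3.10.12). The argument of Step 1 above gives $T_n\rightsquigarrow[Z\psi+\langle\psi,h\rangle_P]_+$. Since $c_P(1-\alpha+\eta)=\|\psi\|_Pz_{1-\alpha+\eta}$, Theorem 3.3(ii) yields (3.2).

Let $h'$ be as in the statement. A test satisfying (3.1) has asymptotic level $\alpha$ along $(1+h'/\sqrt n)\,dP$. By local asymptotic normality and the Neyman–Pearson lemma, its limiting power at $h$ is at most $\Phi(\|h-h'\|_P-z_{1-\alpha})$. Bounded functions are dense in $\mathbb H_P$, so the infimum of $\|h-h'\|_P$ over such $h'$ is $\langle\psi,h\rangle_P/\|\psi\|_P$. ∎

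**Proof of Proposition 3.1.** Write $\mu(\theta,\lambda)=Pf_{\theta,\lambda}$. In case (a), let
$$\nu(\theta,\lambda)=\mu(\theta^*,\lambda)+\nabla\mu(\theta^*,\lambda)^\top(\theta-\theta^*).$$
In case (b), let $\nu=\mu$. Put $\ell(\lambda)=\min_\theta\nu(\theta,\lambda)\le0$. For $a>0$, let $S^a$ be the closure in $\mathbb H_P$ of $\{f_{\theta^*,\lambda}:\ell(\lambda)\ge-a\}$. These sets are nonempty, compact, convex and nested. As $a\downarrow0$, they converge in Hausdorff distance to their intersection $S$.

*Step 1: regularity.* By (F1),
$$\tilde D_\epsilon(h):=\inf_\theta\sup_\lambda\{\nu(\theta,\lambda)/\epsilon+\langle f_{\theta^*,\lambda},h\rangle_P\}=\sup_\lambda\{\ell(\lambda)/\epsilon+\langle f_{\theta^*,\lambda},h\rangle_P\}.$$
The right side is at least $\max_S\langle\cdot,h\rangle_P-a/\epsilon$ for every $a>0$. Only $\lambda$ with $\ell(\lambda)\ge-\epsilon R\|h\|_P$ can improve on $\lambda=0$. Hence $\tilde D_\epsilon(h)\to\max_S\langle\cdot,h\rangle_P$.

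In case (b), $\sup_\lambda\nu(\theta,\lambda)=\Delta_P(\theta)$. In case (a), $\sup_\lambda\nu(\cdot,\lambda)$ is convex, vanishes at $\theta^*$, and is at least $c|\theta-\theta^*|-L|\theta-\theta^*|^{1+\gamma}$. By convexity it is then at least $c|\theta-\theta^*|\ge(c/L)\Delta_P(\theta)$ on all of $\Theta$.

Comparison with $\theta^*$ now shows that the infima defining $D_\epsilon(h)$ and $\tilde D_\epsilon(h)$ can both be restricted to $\{\theta:\Delta_P(\theta)\le K\epsilon\}$, for a constant $K$ depending on $h$. On this set $\sup_\lambda\|f_{\theta,\lambda}-f_{\theta^*,\lambda}\|_P=o(1)$ uniformly, by Assumption 3.4(i). Also $\mu-\nu$ is $O(\epsilon^{1+\gamma})$ in case (a) and zero in case (b). So $D_\epsilon(h)-\tilde D_\epsilon(h)\to0$, and $P$ is regular with $S_P=S$. Case (b) used neither (ii) nor (iv).

*Step 2: consistency.* Put $r_q=b/\log q$ and $w_q=\sup|\varsigma_P/\hat\varsigma_q-1|$. At each point $\theta'$ in (2.4), (A.4) gives $\Delta_P(\theta')=O_p(b)$. Moreover
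$$\sum_t\lambda_t|\mu(\theta',t)|\le2\Delta_P(\theta')+|\mu(\theta',\lambda)|.$$
The sampling error is $O_p(q^{-1/2})$ and $w_q=o_p(1/\log q)$. Hence, uniformly in $\lambda$,
$$|\mathbb P_q\hat f_{\theta',\lambda}-\mu(\theta',\lambda)|\le w_q|\mu(\theta',\lambda)|+o_p(r_q).$$
With probability tending to one, for all $\lambda$ and all these $\theta'$,
$$\mu(\theta',\lambda)\ge-r_q/2\ \Longrightarrow\ \mathbb P_q\hat f_{\theta',\lambda}\ge-r_q\ \Longrightarrow\ \mu(\theta',\lambda)\ge-2r_q.\tag{A.7}$$

Let $\hat\Lambda$ be the set of $\lambda$ admitted by (2.4). Suppose $\ell(\lambda)\ge-1/q$. Then $\mu(\theta',\lambda)\ge-1/q-O_p(b^{1+\gamma})$, where in case (a) we use $|\theta'-\theta^*|=O_p(b)$. By (A.7), $\hat\Lambda$ contains all such $\lambda$ with probability tending to one.

Conversely, let $\lambda\in\hat\Lambda$. If $\tilde\theta\pm be_k\in\Theta$, then (A.7) and Assumption 3.4(ii) give
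$$\pm b\,\partial_k\mu(\tilde\theta,\lambda)\ge-2r_q-\Delta_P(\tilde\theta)-Lb^{1+\gamma}=-o_p(b).$$
If $\tilde\theta\pm be_k\notin\Theta$, then $\pm(\theta_k-\tilde\theta_k)<b$ for all $\theta\in\Theta$. Summing over coordinates, uniformly in $\theta\in\Theta$ and $\lambda\in\hat\Lambda$,
$$\mu(\tilde\theta,\lambda)+\nabla\mu(\tilde\theta,\lambda)^\top(\theta-\tilde\theta)\ge-o_p(1).$$
In case (a), the left side is uniformly within $o_p(1)$ of $\nu(\theta,\lambda)$, because $\tilde\theta\to\theta^*$ in probability. In case (b), it is at most $\nu(\theta,\lambda)$ by convexity. Thus $\inf_{\hat\Lambda}\ell\ge-o_p(1)$.

For each $a>0$, the closure of $\{f_{\theta^*,\lambda}:\lambda\in\hat\Lambda\}$ therefore lies between $S$ and $S^a$ with probability tending to one. Finally, $\sup_\lambda\|\hat f_{\tilde\theta,\lambda}-f_{\theta^*,\lambda}\|_P=o_p(1)$ by (A.4) and Assumptions 3.2 and 3.4(i). This proves consistency. ∎

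**Proof of Proposition 3.2.** The map $\beta\mapsto v(P_\beta)$ is continuous in the product topology and Lipschitz in any finite set of coordinates. By the theorems of Rademacher and Fubini, at almost every $\beta$ it is differentiable in $(\beta_1,\dots,\beta_k)$ for every $k$. Fix such a $\beta$, and let $p_\beta=dP_\beta/dP\in[1/2,3/2]$.

For a finitely supported sequence $x$, put $h=\sum_ix_ih_i/p_\beta$. At $P_\beta$, with the recentered moments,
$$D_\epsilon(h)=[v(P_{\beta+\epsilon x})-v(P_\beta)]_+/\epsilon.$$
This converges to the positive part of a linear function of $x$. Such $h$ form a dense subspace of $\mathbb H_{P_\beta}$, and the $D_\epsilon$ are uniformly Lipschitz. So the limit exists on all of $\mathbb H_{P_\beta}$ and is convex. ∎

## B Additional Results

The arguments here are standard. I give them because the classes $\mathcal M_P$ depend on $P$ and no compactness is assumed.

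**Lemma B.1.** *Suppose Assumption 3.1 holds.*

*(i) $E|\mathbb G_n|_P$ and $E|\mathbb G_n^\sharp|_P$ are bounded uniformly in $n$ and $P$. Sample standard deviations converge in probability to $\|\cdot\|_P$, uniformly over $\mathcal K_P$ and $P$.*

*(ii) $\overline{\mathcal K}_P$ is compact in $\mathbb H_P$. The process $Z$ has a version that is almost surely a uniform limit on $\overline{\mathcal K}_P$ of functionals $\langle\cdot,h\rangle_P$. It is therefore linear, and uniformly continuous on multiples of $\overline{\mathcal K}_P$.*

*(iii) Let $H$ range over 1-Lipschitz functions bounded by one. Uniformly in $P$,*
$$\sup_H|EH(\mathbb G_n)-EH(Z)|\to0,\qquad\sup_H\big|E[H(\mathbb G_n^\sharp)\mid W_1,\dots,W_n]-EH(Z)\big|\overset p\to0.$$

*(iv) For each $a>0$ there is $M<\infty$ such that*
$$\liminf_n\inf_P\Pr\nolimits_P\big(\mathbb G_n,\mathbb G_n^\sharp\in\mathcal L_P(a,M)\big)\ge1-a.$$

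**Proof.** Below, $\lesssim$ hides constants that do not depend on $n$, $P$, $K$ or $u$.

(i) VW's Theorem 2.14.1 bounds the expected supremum of an empirical process by a constant times the uniform entropy integral times the $L_2(P)$ norm of the envelope. This bounds $E|\mathbb G_n|_P$. Dudley's entropy inequality (VW, Corollary 2.2.8), applied given the data, bounds $E|\mathbb G_n^\sharp|_P$.

The products $ff'1\{F\le K\}$, with $f,f'\in\mathcal M_P$, have envelope $KF$. Their covering number at relative radius $2\epsilon$ is at most the square of that of $\mathcal M_P$ at relative radius $\epsilon$. The same theorem and the moment bound give
$$E\sup_{f,f'\in\mathcal M_P}|(\mathbb P_n-P)ff'|\lesssim K/\sqrt n+K^{-\delta}.$$
Take $K=n^{1/4}$. Sample covariances then converge uniformly on $\mathcal M_P$ at a polynomial rate, and by bilinearity on $\mathcal K_P$.

(ii) By the law of large numbers, a finite set that is strictly separated in $L_2(P)$ remains so under some empirical measure. Assumption 3.1 therefore also bounds the $L_2(P)$ covering numbers of $\mathcal M_P$. In particular, $\mathcal M_P$ contains a $u$-net whose size is at most some $N_u$ that does not depend on $P$. The closed convex hull of a totally bounded set is compact, which proves the first claim.

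Let $\mathcal D_u=\{f-f':f,f'\in\mathcal M_P,\ P(f-f')^2\le u^2\}$. By Dudley's theorem, $Z$ has a uniformly continuous version on $\mathcal M_P$ with $E\sup_{\mathcal D_u}|Z|\lesssim I(u)$.

Let $(\chi_i)$ be an orthonormal basis in $\mathbb H_P$ of the span of the net, and put $h_u=\sum_i(Z\chi_i)\chi_i$. The residual $Z-\langle\cdot,h_u\rangle_P$ vanishes on the net and is independent of $h_u$. By Jensen's inequality, conditioning on the residual,
$$E|Z-\langle\cdot,h_u\rangle_P|_P\le E\sup_{\mathcal D_u}|Z|\lesssim I(u),\qquad E\|h_u\|_P^2\le N_u.\tag{B.1}$$
Along a sequence $u\downarrow0$ with summable $I(u)$, the functionals $\langle\cdot,h_u\rangle_P$ almost surely converge uniformly on $\mathcal M_P$, and so on $\overline{\mathcal K}_P$. Their limit is the required version.

(iii) By the proof of (i), $\hat u^2:=\sup_{f\in\mathcal D_u}\mathbb P_nf^2\le u^2+o_p(1)$ uniformly in $P$. Symmetrization (VW, Lemma 2.3.1), Dudley's inequality given the data, and $F\ge1$ yield
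$$E\sup_{\mathcal D_u}|\mathbb G_n|+E\sup_{\mathcal D_u}|\mathbb G_n^\sharp|\lesssim E\big[(\mathbb P_nF^2)^{1/2}I(\hat u\wedge2)\big]\lesssim I(2u)+o(1).$$
Extend $H$ to $\ell^\infty(\mathcal M_P)$ with the same bounds, and replace each of the three processes by its values at the nearest points of the net. The expected error is $\lesssim I(2u)+o(1)$.

What remains is a statement about vectors of dimension at most $N_u$. For $\mathbb G_n$ it is the multivariate central limit theorem, which holds uniformly under bounded $2+\delta$ moments. For $\mathbb G_n^\sharp$ it follows from conditional normality and convergence of the sample covariances. Let $n\to\infty$ and then $u\downarrow0$.

(iv) By (B.1) and Markov's inequality, we can choose $u$ and then $M$ so that, for every $P$, the distance from $Z$ to $\{\langle\cdot,h\rangle_P:\|h\|_P\le M\}$ exceeds $a/2$ with probability at most $a/2$. This distance is a 1-Lipschitz function. By (iii), each of $\mathbb G_n$ and $\mathbb G_n^\sharp$ is at distance at least $a$ with probability at most $a/2+o(1)$. ∎

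**Lemma B.2.** *Suppose Assumptions 3.1 and 3.3 hold. Let $Z$ and $Z^\circ$ be independent copies of the Gaussian process, independent of the data. Let $\Gamma(z,z^\circ)$ be a real function that may depend on $n$, $P$ and the pilot, with a Lipschitz constant that depends on none of them. For each $a>0$, uniformly in $P$,*
$$\Pr\nolimits_P\big(\Gamma(\mathbb G_n,\mathbb G_n^\circ)>a\big)\le\Pr\nolimits_P\big(\Gamma(Z,Z^\circ)>0\big)+o(1).$$

In Appendix A, this lemma is applied with $\Gamma$ set to zero outside $\mathcal E_n$.

**Proof.** Put $H=\min\{1,[\Gamma]_+/a\}$. It suffices to show that $EH(\mathbb G_n,\mathbb G_n^\circ)=EH(Z,Z^\circ)+o(1)$. Conditioning on the data, Lemma B.1(iii) lets us replace $\mathbb G_n^\circ$ by $Z^\circ$.

Let $\mathbb G'$ be the empirical process of the last $n-q$ observations. Then
$$\mathbb G_n=\sqrt{q/n}\,\mathbb G_q+\sqrt{1-q/n}\,\mathbb G'.$$
By Lemma B.1(i), $E|\mathbb G_n-\mathbb G'|_P\to0$ uniformly in $P$, so we may replace $\mathbb G_n$ by $\mathbb G'$. Finally, $\mathbb G'$ is independent of the pilot and of $Z^\circ$. Conditioning on both, Lemma B.1(iii) lets us replace $\mathbb G'$ by $Z$. ∎
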